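\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On Optimal Concentration Inequalities for Vector-Valued\\ Lipschitz Functions in Symmetric Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a vector-valued function, Lipschitz with respect to a symmetric norm, of a random variable whose law satisfies a transportation cost inequality. We determine, up to universal constants, the best possible bound on its deviation from the mean in any second symmetric norm. For Lipschitz maps into $\ell_p$ with $1<p<2$, the deviation in $\ell_{2p/(2-p)}$ turns out to be bounded independently of the dimension. This cannot be deduced from sub-Gaussianity of linear functionals, and Gaussian vectors are not the worst case.
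\end{abstract}

\section{Introduction}

Two norms enter the analysis of an estimator $f(X)\in\R^k$. The first measures how much $f$ can move when the data $X$ are perturbed. The second measures the error $f(X)-E[f(X)]$. We ask how large the error can be, as a function of these two norms, when the law of $X$ is only known to satisfy a transportation cost inequality.

Such inequalities were brought to the study of concentration by Marton \cite{m96}. Bobkov and G\"otze \cite{bg99} showed that the inequality with constant $\sigma^2$ holds exactly when every real-valued $1$-Lipschitz function is $\sigma^2$-sub-Gaussian. Katselis, Xie, Beck and Srikant \cite[Theorem 1]{kxbs21} deduced that a function which is $L$-Lipschitz into $\ell_2^k$ lies within $O(\sigma L(\sqrt k+\sqrt t))$ of its mean with probability at least $1-e^{-t}$. They passed to errors in other $\ell_q$-norms by comparing norms. Better Euclidean constants are given in \cite{hkz12,lpc25}. If $f$ is Lipschitz into $\ell_2^k$, the optimal order for any error norm follows from Talagrand's comparison of sub-Gaussian and Gaussian vectors \cite{t87}, recently strengthened to convex order \cite{vh25,st26}. If one arbitrary norm plays both roles, the moment comparison in \cite[Proposition 6(a)]{ln20} gives the radius $\sigma L(\sqrt k+\sqrt{2t})$. All of these estimates control the dimension term through linear functionals of $f(X)$. Nonlinear arguments are known under other hypotheses: Gaussian data \cite{p86}, a spectral gap \cite{ma97}, or a range contained in an $\ell_p$-ball \cite{f09}.

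In this paper, we keep the hypothesis of \cite{kxbs21} on the law of $X$ and solve the problem, up to universal constants, for every pair of symmetric norms. This class contains the $\ell_p$, Orlicz, Lorentz and top-$m$ norms. The term $\sqrt k$ is replaced by the value of an explicit maximization problem in about $\log_2k$ variables, and we prove a matching lower bound for each pair. For $\ell_p$-norms we evaluate this quantity and show that neither linear functionals nor Gaussian vectors predict it correctly. We also give weaker improvements of $\sqrt k$ for norms that are not symmetric.

\section{Preliminaries and Main Result}

Let $(\mathbb X,d_{\mathbb X})$ be a Polish space. A probability measure $\nu$ on $\mathbb X$ with finite first moment satisfies $T_1(\sigma^2)$ if $W_1(\mu,\nu)\le\sqrt{2\sigma^2D(\mu\|\nu)}$ for all $\mu$. Here $W_1$ is the Wasserstein distance and $D$ is relative entropy. By \cite{bg99}, this is equivalent to
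\begin{equation}\label{eq:BG}
E_\nu\big[e^{s(g-E_\nu[g])}\big]\le e^{s^2\sigma^2/2}
\quad\text{for all $s\in\R$ and all $1$-Lipschitz }g:\mathbb X\to\R .
\end{equation}
The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such factors.

A norm on $\R^k$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone in the absolute values of the coordinates, and its dual norm is symmetric. We call $y$ a \emph{subvector} of $x$ if it is obtained from $x$ by permuting coordinates, changing signs and replacing coordinates by zero. Passing to a subvector does not increase a symmetric norm. We write $x_1^*\ge\dots\ge x_k^*$ for the ordered absolute values of the coordinates of $x$. Vectors with fewer than $k$ entries are padded with zeros.

Put $J=\lfloor\log_2(k+1)\rfloor$ and $k_0=2^J-1$, so that $k_0\le k\le2k_0$. Divide $\{1,\dots,k_0\}$ into the blocks $B_j=\{2^j,\dots,2^{j+1}-1\}$, $0\le j<J$, and let $j(i)$ be the index of the block containing $i$. A \emph{profile} is a sequence $u_0\ge u_1\ge\cdots$ with $u_j=0$ for $j\ge J$. It defines the vector $\hat u=(u_{j(i)})_{i\le k_0}$.

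Fix symmetric norms $\|\cdot\|_a$ and $\|\cdot\|_b$. A profile is \emph{admissible} if
\begin{align}
\big\|\big(\lambda_i(u_{j(i)}-u_{j(i)+1})\big)_{i\le k_0}\big\|_a^2&\le\sum_i\lambda_i^2
&&\text{for all real }\lambda_i,\label{eq:A1}\\
\big\|\big(u_{j(i)}-u_{j(i)+n_i}\big)_{i\le k_0}\big\|_a^2&\le\sum_i n_i
&&\text{for all integers }n_i\ge0.\label{eq:A2}
\end{align}
Define
\[
\kappa=\kappa(a,b)=\max\{\|\hat u\|_b:\ u\text{ admissible}\},
\qquad
\tau=\max_{x\ne0}\frac{\|x\|_b}{\|x\|_a}.
\]

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following holds for every $k$ and all symmetric norms $\|\cdot\|_a,\|\cdot\|_b$ on $\R^k$. Let $X\sim\nu$, where $\nu$ satisfies $T_1(\sigma^2)$, and let $f:\mathbb X\to(\R^k,\|\cdot\|_a)$ be $L$-Lipschitz, with $\sigma,L>0$. Then $E\|f(X)-E_\nu[f]\|_b\le C\sigma L\kappa$, and for all $t>0$,
\begin{equation}\label{eq:upper}
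P\Big(\|f(X)-E_\nu[f]\|_b\ge\sigma L\big(C\kappa+\tau\sqrt{2t}\big)\Big)\le e^{-t}.
\end{equation}
Conversely, for every $t\ge1$ there is a centered random vector $X$ whose law satisfies $T_1(1)$ on $(\R^k,\|\cdot\|_a)$ and for which
\begin{equation}\label{eq:lower}
P\Big(\|X\|_b\ge c\big(\kappa+\tau\sqrt t\big)\Big)\ge e^{-t}.
\end{equation}
\end{theorem}

The theorem is proved in Section \ref{sec:proof}. It identifies the strongest symmetric norm in which concentration is dimension-free. Indeed, take as unit ball the convex hull of the signed permutations of all admissible $\hat u$. This norm has $\kappa=1$, and any symmetric norm $\|\cdot\|_b$ is at most $\kappa(a,b)$ times it.

For $\ell_p$-norms we obtain the following, as shown in Section \ref{sec:example}.

\begin{corollary}\label{cor:lp}
Let $p,q\in[1,\infty]$, and define $r\in[2,\infty]$ by $1/r=(1/p-1/2)_+$. Then
\begin{equation}\label{eq:lp}
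\kappa(\ell_p,\ell_q)\asymp
\begin{cases}
k^{(1/q-1/r)_+}\sqrt{\min\{q,r,J\}}&\text{if $r=\infty$ or }|q-r|\ge1,\\[3pt]
\min\big\{r,\ J^{1/r}\sqrt{\min\{r,J\}}\big\}&\text{if }q=r<\infty.
\end{cases}
\end{equation}
In particular, if $1\le p<2$, $r=2p/(2-p)$, and the function in Theorem \ref{thm:main} is $L$-Lipschitz into $\ell_p^k$, then
\begin{equation}\label{eq:free}
P\Big(\|f(X)-E_\nu[f]\|_r\ge\sigma L\big(Cr+\sqrt{2t}\big)\Big)\le e^{-t}.
\end{equation}
Among bounds valid for all $k$, the exponent $r$ of the norm and the order of the term $Cr$ are both optimal.
\end{corollary}

For $p=q=2$ we recover the order $\sqrt k+\sqrt t$ of \cite{kxbs21}. That order cannot be improved, and in this case we do not improve the numerical constants of \cite{hkz12}.

\section{Proof of Theorem \ref{thm:main} and Additional Results}\label{sec:proof}

\noindent\textbf{Proof of the upper bound (\ref{eq:upper}).}
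We show that the mean profile of the ordered coordinates is admissible up to a constant, and then control the fluctuations around it. Our test functions distribute the coordinates among random buckets, one range of magnitudes at a time. This device is familiar from streaming algorithms for norms \cite{iw05,bbcky17}.

By rescaling the norm and then $f$, we may assume that $\|e_1\|_a=1$ and $\sigma L=1$. Let $X'$ be an independent copy of $X$ and put $Y=f(X)-f(X')$. Applying (\ref{eq:BG}) first in $X$ and then in $X'$ gives
\begin{equation}\label{eq:Y}
E\big[e^{s(\Phi(Y)-E[\Phi(Y)])}\big]\le e^{s^2}
\end{equation}
for every real-valued $\Phi$ that is $1$-Lipschitz for $\|\cdot\|_a$. In particular, $\Phi(Y)$ has variance at most $2$ and fourth central moment at most $C$. If $\Phi$ is odd, then $E[\Phi(Y)]=0$.

\medskip\noindent\emph{Step 1: The profile of a vector.}
Define $U_j(x)=2^{-j}\sum_{i\in B_j}x_i^*$ for $j<J$, and $U_j(x)=0$ for $j\ge J$. The map $x\mapsto x^*$ is continuous and acts as a signed permutation on each of finitely many polyhedral cones. Averaging within blocks is a convex combination of permutations. Hence
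\begin{equation}\label{eq:ULip}
\|\hat U(x)-\hat U(x')\|_a\le\|x-x'\|_a .
\end{equation}
The definition also gives
\begin{equation}\label{eq:count}
x^*_{2^j}\ge U_j(x)\quad(j<J),\qquad
\#\{l:|x_l|>U_j(x)\}\le2^{j+1}-1\quad(j\le J).
\end{equation}
Finally, $x_1^*=U_0(x)$, and $x_i^*\le U_j(x)$ whenever $2^{j+1}\le i<2^{j+2}$ and $i\le k$. Thus $x^*$ is dominated by a sum of three subvectors of $\hat U(x)$, and
\begin{equation}\label{eq:three}
\|x\|_b\le3\|\hat U(x)\|_b .
\end{equation}
Put $u_j=E[U_j(Y)]$. Steps 2--4 show that $u/146$ is admissible.

\medskip\noindent\emph{Step 2: An odd Lipschitz map.}
Fix integers $0\le n_i\le J-j(i)$. Write $j'(i)=j(i)+n_i$ and $S=\{i:n_i\ge1\}$. Say that distinct $i,m\in S$ \emph{overlap} if $j(i)<j'(m)$ and $j(m)<j'(i)$.

We choose half-open dyadic intervals $I_i\subset[0,1)$, $i\in S$, of length $2^{-j'(i)}$, so that overlapping indices receive disjoint intervals. To do so, treat the indices in order of nonincreasing $j'(i)$. When $i$ is reached, every earlier index $m$ overlapping it satisfies $m<2^{j'(i)}$, and $I_m$ meets only one dyadic interval of length $2^{-j'(i)}$. One of these $2^{j'(i)}$ intervals is therefore free.

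Give each coordinate $l\le k$ a label $(\theta_l,\varepsilon_l)\in[0,1)\times\{-1,1\}$. For $i\in S$ put
\[
M_i(x)=\max\big(\{0\}\cup\{\varepsilon_lx_l:\theta_l\in I_i\}\big),\qquad
G_i(x)=\operatorname{median}\big\{U_{j'(i)}(x),\,M_i(x),\,U_{j(i)}(x)\big\}.
\]
Put $G_i=0$ for $i\notin S$, and let $H(x)=G(x)-G(-x)$. We claim that, for every choice of labels, the odd map $H$ is $6$-Lipschitz from $\|\cdot\|_a$ to itself.

It suffices to show that the continuous map $G$ is $3$-Lipschitz. After removing finitely many points, any segment splits into pieces on which the functions $U_j$ and $\varepsilon_lx_l$ are affine and keep their mutual order, including ties. On a piece, assign each $i\in S$ to one of the following cases:
\begin{enumerate}
\item $G_i=U_{j(i)}$;
\item $G_i=U_{j'(i)}$;
\item $G_i=\varepsilon_lx_l$ for a fixed $l$ with $\theta_l\in I_i$, and $U_{j'(i)}<\varepsilon_lx_l<U_{j(i)}$.
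\end{enumerate}
Let $x,x'$ lie in this piece. In each of the first two cases a given $U_j$ occurs at most $2^j$ times, and $U_J=0$. So the corresponding part of $G(x)-G(x')$ is a subvector of $\hat U(x)-\hat U(x')$. In the third case, two indices using the same $l$ would overlap, since $U_j$ is nonincreasing in $j$. This is impossible because both of their intervals would contain $\theta_l$. So the third part is a subvector of $x-x'$. By (\ref{eq:ULip}), $\|G(x)-G(x')\|_a\le3\|x-x'\|_a$. Summing over the pieces proves the claim.

From now on the labels are independent, uniform and independent of $Y$. We denote their joint law by $P_0$. We also fix a vector $h$ with nonnegative entries in the dual unit ball of $\|\cdot\|_a$.

\medskip\noindent\emph{Step 3: Condition (\ref{eq:A1}).}
Take all $n_i=1$. For any signs $\eta_i$, the function $\sum_i\eta_ih_iH_i$ is odd and $6$-Lipschitz, so its second moment at $Y$ is at most $72$. Averaging over signs and labels gives
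\begin{equation}\label{eq:var}
\sum_ih_i^2E[H_i(Y)^2]\le72 .
\end{equation}
Fix $x$ and $i\in B_j$ with $U_j(x)>U_{j+1}(x)$. Each of the two cells $I_i\times\{1\}$ and $I_i\times\{-1\}$ has probability $2^{-j-2}$. By (\ref{eq:count}) and the inequality $(1-1/m)^{m-1}\ge e^{-1}$, the event $M_i(-x)\le U_{j+1}(x)$ has probability at least $e^{-1}$.

Given this event, the labels remain independent. Each of the $2^j$ largest coordinates has $\theta_l\in I_i$ and $\varepsilon_lx_l>0$ with conditional probability at least $2^{-j-2}$. Hence $M_i(x)\ge U_j(x)$ with conditional probability at least $1-e^{-1/4}$. Thus $H_i(x)=U_j(x)-U_{j+1}(x)$ with probability at least $e^{-1}(1-e^{-1/4})>1/13$. By (\ref{eq:var}) and Jensen's inequality,
\[
\sum_ih_i^2(u_{j(i)}-u_{j(i)+1})^2\le13\cdot72<31^2 .
\]
The Cauchy--Schwarz inequality and a supremum over $h$ give (\ref{eq:A1}) for $u/31$.

\medskip\noindent\emph{Step 4: Condition (\ref{eq:A2}).}
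Since $u_j=0$ for $j\ge J$, it suffices to treat $n_i\le J-j(i)$, as in Step 2. Put $n=\sum_in_i$. For a fixed $x$, we construct a law $Q$ for the labels under which $H(x)$ is large on average.

Rank the coordinates of $x$ by decreasing absolute value. For $j<J$, let $R_j$ be the set of coordinates with rank in $(2^{j-1},2^j]$. These sets are disjoint, $2^{j-1}\le|R_j|\le2^j$, and $|x_l|\ge U_j(x)$ on $R_j$. Under $Q$ the labels are independent. A coordinate $l\in R_j$ first picks $i\in B_j$ uniformly. If $i\in S$, its label is uniform on $I_i\times\{\operatorname{sgn}x_l\}$, where $\operatorname{sgn}0=1$. If $i\notin S$, or if $l$ lies in no $R_j$, its label is uniform on the whole label space.

The intervals $I_i$ with $i\in B_j\cap S$ are disjoint. For $l\in R_j$, the density of its label is therefore at most $1+2^{n_i+1}\le5^{n_i}$ on $I_i\times\{\operatorname{sgn}x_l\}$, and at most $1$ outside these cells. Such a cell has $Q$-probability at most $2^{-j}+2^{-j-n_i-1}\le\frac54\,2^{-j}$. Summing over $l$ gives
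\begin{equation}\label{eq:cost}
D(Q\|P_0)\le\tfrac54(\log5)\,n\le3n .
\end{equation}

Next fix $i\in S$, write $j=j(i)$ and $j'=j'(i)$, and let $U_{j'}(x)<y<U_j(x)$. The set $\Lambda=\{l:|x_l|>y\}$ contains $R_j$ and has at most $2^{j'+1}-1$ elements. For $l\in\Lambda$ put $q_l^\pm=Q(\theta_l\in I_i,\ \pm\varepsilon_lx_l>0)$. By construction, $q_l^-\le2^{-j'-1}$ and $q_l^+\ge q_l^-$. For $l\in R_j$ we have $q_l^+\ge q_l^-+2^{-j}$, so that $1-q_l^+\le(1-q_l^-)(1-2^{-j})$. Consequently,
\begin{align*}
Q(M_i(x)>y)-Q(M_i(-x)>y)
&=\prod_{l\in\Lambda}(1-q_l^-)-\prod_{l\in\Lambda}(1-q_l^+)\\
&\ge\big(1-(1-2^{-j})^{|R_j|}\big)\prod_{l\in\Lambda}(1-q_l^-)
\ge\frac{1-e^{-1/2}}{e}>\frac17 .
\end{align*}
Integrating over $y$ gives $E_Q[H_i(x)]\ge(U_j(x)-U_{j'}(x))/7$. By the Gibbs variational principle and (\ref{eq:cost}), for every $x$ and $s>0$,
\[
\log E_{P_0}\big[e^{s\langle h,H(x)\rangle}\big]
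\ge\frac s7\sum_ih_i\big(U_{j(i)}(x)-U_{j'(i)}(x)\big)-3n .
\]
Set $x=Y$ and take expectations. By Jensen's inequality and (\ref{eq:Y}), applied for each choice of labels, the expectation of the left side is at most $36s^2$. Optimizing over $s$ yields
\[
\sum_ih_i(u_{j(i)}-u_{j'(i)})\le14\sqrt{108\,n}\le146\sqrt n .
\]
Taking the supremum over $h$ gives (\ref{eq:A2}) for $u/146$. Hence $\|\hat u\|_b\le146\kappa$.

\medskip\noindent\emph{Step 5: Fluctuations of the profile.}
For $j<J$, let $\phi_j$ be the $\|\cdot\|_a$-norm of the indicator of $B_j$, so that $1=\phi_0\le\phi_1\le\cdots$. Consider the profile
\[
v_j=\Big(\sum_{j\le l<J}\phi_l^{-4/3}\Big)^{1/2},
\qquad\text{which satisfies}\qquad v_j-v_{j+m}\le\phi_j^{-2/3}\sqrt m .
\]
For $i\in B_j$ we have $h_i^*\le\min\{1,2^{-j}\phi_j\}$, and so $(h_i^*)^2\le(2^{-j}\phi_j)^{4/3}$. By the rearrangement inequality,
\[
\sum_{i\le k_0}h_i^2\phi_{j(i)}^{-4/3}\le\sum_{i\le k_0}(h_i^*)^2\phi_{j(i)}^{-4/3}\le\sum_{j\ge0}2^{-j/3}<5 .
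\]
Thus $\|(\lambda_i\phi_{j(i)}^{-2/3})_i\|_a\le3\|\lambda\|_2$ for all $\lambda$. This gives (\ref{eq:A1}) for $v/3$, and the choice $\lambda_i=\sqrt{n_i}$ gives (\ref{eq:A2}). Hence $\|\hat v\|_b\le3\kappa$.

Let $\zeta=\max_{j<J}|U_j(Y)-u_j|/v_j$. By (\ref{eq:ULip}), $U_j$ is $\phi_j^{-1}$-Lipschitz, so (\ref{eq:Y}) gives $E[\zeta^4]\le C\sum_{j<J}(\phi_jv_j)^{-4}$. If $j$ is the $l$-th largest index for which $\phi_j\in[2^m,2^{m+1})$, then $\phi_j^2v_j^2\ge l\,2^{2m}2^{-4(m+1)/3}$. Therefore
\[
E[\zeta^4]\le C\sum_{m\ge0}\sum_{l\ge1}l^{-2}2^{-4m/3}\le C .
\]
Since $U_j(Y)\le u_j+\zeta v_j$, Jensen's inequality and (\ref{eq:three}) give
\[
E\|f(X)-E_\nu[f]\|_b\le E\|Y\|_b\le3\big(\|\hat u\|_b+E[\zeta]\,\|\hat v\|_b\big)\le C\kappa .
\]
The real-valued function $\|f-E_\nu[f]\|_b$ is $\tau L$-Lipschitz. Applying (\ref{eq:BG}) and the Chernoff bound to it proves (\ref{eq:upper}).

\bigskip
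\noindent\textbf{Proof of the lower bound (\ref{eq:lower}).}
Let $Z\in\R^{k_0}$ have independent symmetric coordinates with $P(|Z_l|>s)=2^{-s}$ for $s\ge0$. We use Talagrand's concentration inequality for the product exponential measure \cite{t91,mau91}. It states that, for all Borel sets $A,A'$,
\begin{equation}\label{eq:exp}
P(Z\in A)P(Z\in A')\le\exp\Big(-c\inf_{z\in A,\,z'\in A'}w(z-z')\Big),
\quad\text{where } w(z)=\sum_l\min\{z_l^2,|z_l|\}.
\end{equation}

Let $u$ be an admissible profile with $\|\hat u\|_b=\kappa$, and put $\Delta_j=u_j-u_{j+1}$. Let $\psi$ be the odd function that satisfies $\psi(J-j)=u_j$ for $0\le j\le J$, is affine between consecutive integers, and is constant on $[J,\infty)$. Put $\Psi(z)=(\psi(z_l))_l$ and
\[
N_j(z)=\#\{l:|z_l|>J-j\},\qquad T=\{z:N_j(z)\le6\cdot2^j\text{ for }1\le j\le J\}.
\]
For $0\le j\le J$, the variable $N_j(Z)$ is binomial with mean in $[2^{j-1},2^j]$. Chebyshev's inequality gives $P(Z\notin T)\le\sum_{j\ge1}2^{-j}/25=1/25$. Let $V$ have the law of $\Psi(Z)$ conditioned on $Z\in T$. It is bounded and symmetric, hence centered.

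\medskip\noindent\emph{Step 1: The law of $V$ satisfies $T_1(C)$.}
We first show that
\begin{equation}\label{eq:PsiLip}
\|\Psi(z)-\Psi(z')\|_a\le C\sqrt{w(z-z')}\qquad\text{for all }z,z'\in T.
\end{equation}
Put $\delta_l=|z_l-z_l'|$ and $m_l=\min\{J,\max\{|z_l|,|z_l'|\}\}$. Coordinates with $m_l=0$ contribute nothing. Give any other coordinate the level $j\in\{0,\dots,J-1\}$ for which $J-j-1<m_l\le J-j$. Considering equal and opposite signs of $z_l,z_l'$ separately, we find
\[
|\psi(z_l)-\psi(z_l')|\le2\big[\psi(m_l)-\psi((m_l-\delta_l)_+)\big]\le
\begin{cases}
2\delta_l(\Delta_j+\Delta_{j+1})&\text{if }\delta_l\le1,\\
2(u_j-u_{j+n_l})&\text{if }\delta_l>1,
\end{cases}
\]
where $n_l=\lceil\delta_l\rceil+1\le3\delta_l$ in the second case.

At most $N_{j+1}(z)+N_{j+1}(z')\le24\cdot2^j$ coordinates have level $j$. Split the coordinates into $24$ classes, each containing at most $2^j$ coordinates of level $j$ for every $j$. Within a class, move the coordinates of level $j$ into $B_j$. Then (\ref{eq:A1}) bounds the vector of terms $\delta_l\Delta_j$, and (\ref{eq:A2}) bounds the vector of terms $u_j-u_{j+n_l}$. For the terms $\delta_l\Delta_{j+1}$, use $B_{j+1}$ instead and recall that $\Delta_J=0$. Each of these vectors has norm at most $\sqrt{3w(z-z')}$, which proves (\ref{eq:PsiLip}).

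Now let $g$ be $1$-Lipschitz for $\|\cdot\|_a$, and let $m$ be a median of $g(V)$. Apply (\ref{eq:exp}) to the sets $T\cap\{g\circ\Psi\le m\}$ and $T\cap\{g\circ\Psi\ge m+s\}$, and then do the same for $-g$. By (\ref{eq:PsiLip}), we obtain $P(|g(V)-m|\ge s)\le Ce^{-cs^2}$. By the standard equivalence of sub-Gaussian tail and moment-generating function bounds, (\ref{eq:BG}) holds with a universal $\sigma$.

\medskip\noindent\emph{Step 2: The size of $V$.}
For $j<J$, the Paley--Zygmund inequality gives
\[
P(N_j(Z)\ge2^{j-2})\ge\frac14\cdot\frac{E[N_j(Z)]}{1+E[N_j(Z)]}\ge\frac1{12}.
\]
After conditioning on $Z\in T$, this event still has probability at least $1/12-1/25>1/25$. On it, $V_l^*\ge u_j$ for all $l\le\lceil2^{j-2}\rceil$. Hence $\hat u_i\le25\,E[V^*_{\lceil i/8\rceil}]$ for all $i\le k_0$, and
\[
\kappa=\|\hat u\|_b\le200\,\|E[V^*]\|_b\le200\,E\|V\|_b .
\]
Rescaling $V$, we obtain a centered $X_0$ satisfying $T_1(1)$ with $E\|X_0\|_b\ge c_0\kappa$, where $c_0$ is universal.

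If $c_0\kappa\ge4\tau\sqrt t$, then (\ref{eq:BG}) gives $P(\|X_0\|_b<c_0\kappa/2)\le e^{-2}$, so $X_0$ satisfies (\ref{eq:lower}). Otherwise choose $x_0$ with $\|x_0\|_a=1$ and $\|x_0\|_b=\tau$, and take $X=\gamma x_0$ with $\gamma$ standard normal. Its law satisfies $T_1(1)$, and (\ref{eq:lower}) follows from $P(|\gamma|\ge c\sqrt t)\ge e^{-t}$. \hfill$\square$

\bigskip
Without symmetry we have no exact formula. When one norm $\|\cdot\|$ plays both roles, however, the term $\sqrt k$ can still be reduced. Let $d$ be the supremum of $(E\|\Gamma\|)^2$ over centered Gaussian vectors $\Gamma$ such that $E[\langle h,\Gamma\rangle^2]\le1$ for all $h$ in the dual unit ball. This is the Gaussian form of the Dvoretzky dimension \cite{p86}, and $d\le k$. Each such $\Gamma$ satisfies $T_1(1)$, so no general bound on the mean deviation can be smaller than $\sigma L\sqrt d$.

\begin{prop}
Let $X\sim\nu$, where $\nu$ satisfies $T_1(\sigma^2)$, and let $f$ be $L$-Lipschitz into $(\R^k,\|\cdot\|)$. Then $E\|f(X)-E_\nu[f]\|\le C\sigma L(kd)^{1/4}$. If the norm is invariant under sign changes, then also $E\|f(X)-E_\nu[f]\|\le C\sigma L\sqrt d\,\log(2k)$.
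\end{prop}

To prove the first bound, let $V=(f(X)-E_\nu[f])/(\sigma L)$ and let $\Sigma$ be its covariance. By (\ref{eq:BG}), the law $\mathcal N(0,\Sigma)$ is allowed in the definition of $d$. By Sudakov's minoration, the dual unit ball has an $\epsilon$-net $\mathcal H$ for the seminorm $\|\Sigma^{1/2}\cdot\|_2$ with $\log|\mathcal H|\le Cd/\epsilon^2$. Inverting $\Sigma$ on its range, we get
\[
E\|V\|\le E\max_{h\in\mathcal H}\langle h,V\rangle+\epsilon E\|\Sigma^{-1/2}V\|_2\le C\sqrt d/\epsilon+\epsilon\sqrt k .
\]
It remains to take $\epsilon=(d/k)^{1/4}$.

For the second bound, put $N(x)=\sup_h\|(h_ix_i)_i\|_2$, with $h$ ranging over the dual unit ball. For independent standard normal $\gamma_i$, Jensen's inequality gives $\|x\|\le\sqrt{\pi/2}\,E\|(\gamma_ix_i)_i\|\le\sqrt{\pi d/2}\,N(x)$. Let $R$ be the maximum of $\|V1_S\|/\sqrt{|S|\log(2k)}$ over nonempty sets $S$ of coordinates. A union bound over $\frac12$-nets gives $P(R>s)\le\sum_{m\ge1}(5k)^m(2k)^{-ms^2/8}$, so $E[R]\le C$. For each $h$, the $m$ largest of the numbers $|h_iV_i|$ have sum at most $R\sqrt{m\log(2k)}$. Hence $N(V)^2\le R^2\log(2k)\sum_{m\le k}1/m$, and the bound follows. We do not know whether these two bounds are sharp when $d$ is much smaller than $k$.

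\section{Example}\label{sec:example}

Let $f$ be Lipschitz into $\ell_p^k$ with $\sigma L=1$, and measure the error in $\ell_q^k$. Let $r$ be as in Corollary \ref{cor:lp}, and let $p'$ be the conjugate exponent of $p$. We compare three ways of estimating the worst-case mean deviation. The third proves the corollary.

\medskip
\noindent\textbf{Approach 1: Linear functionals.}
The proofs in \cite{kxbs21,hkz12,lpc25} and the sub-Gaussian comparison theorem use information on linear functionals only. For $V=f(X)-E_\nu[f]$, that information is
\begin{equation}\label{eq:lin}
E\big[e^{\langle h,V\rangle}\big]\le e^{\|h\|_{p'}^2/2}\qquad\text{for all }h\in\R^k.
\end{equation}
Let $1<p<2$, and let $V$ be uniform on the $2k$ points $\pm\rho e_i$, where $\rho^2=(2/p')\log k$. For $m\ge1$ we have $k^{-1}\sum_ih_i^{2m}\le k^{-2/p'}\|h\|_{p'}^{2m}$ and $\rho^{2m}\le m!\,k^{2/p'}$. Since $(2m)!\ge2^m(m!)^2$, expanding $k^{-1}\sum_i\cosh(\rho h_i)$ in a power series shows that $V$ satisfies (\ref{eq:lin}). Yet $\|V\|_q=\rho$ for every $q$. So (\ref{eq:lin}) gives no dimension-free bound in any $\ell_q$.

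\medskip
\noindent\textbf{Approach 2: Gaussian vectors.}
For $m\le k$, the vector $m^{-1/r}(\gamma_1,\dots,\gamma_m)$ is a $1$-Lipschitz image in $\ell_p^k$ of a standard Gaussian vector. Theorem \ref{thm:main} and the usual estimate of Gaussian $\ell_q$-norms give
\begin{equation}\label{eq:gauss}
\kappa(\ell_p,\ell_q)\ge c\,m^{1/q-1/r}\sqrt{\min\{q,\log(2m)\}} .
\end{equation}
Take $m=k$ if $q\le r$, and $m=\min\{k,\lceil2^r\rceil\}$ otherwise. This proves the lower bound in the first line of (\ref{eq:lp}). It also shows that $\kappa$ is unbounded in $k$ whenever $q<r$.

At $q=r<\infty$, no Gaussian vector gives more than $\sqrt r$. Indeed, suppose that a centered Gaussian $V$ satisfies (\ref{eq:lin}). Averaging its variance bound over sign changes of $h$ gives $\sum_ih_i^2E[V_i^2]\le\|h\|_{p'}^2$. Since $2/p'+2/r=1$, duality gives $\sum_i(E[V_i^2])^{r/2}\le1$. Hence $E\|V\|_r\le\sqrt r$.

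\medskip
\noindent\textbf{Approach 3: Application of Theorem \ref{thm:main}.}
Let $u$ be admissible. In (\ref{eq:A2}), take $n_i=n$ on all of $B_j$ if $p<2$, or at one index of $B_j$ if $p\ge2$, and $n_i=0$ elsewhere. This gives $u_j-u_{j+n}\le2^{-j/r}\sqrt n$. Taking $n=J-j$, or summing over consecutive steps of length $\lceil r\rceil$, we obtain
\[
u_j\le3\cdot2^{-j/r}\sqrt{\min\{r,J-j\}} .
\]
This settles $q=\infty$. For $q<\infty$, put $\alpha=1-q/r$. Then
\[
\|\hat u\|_q^q\le3^q\sum_{j<J}2^{j\alpha}\min\{r,J-j\}^{q/2}.
\]
If $\alpha\ge1/2$, the sum is at most $2^{J\alpha}(C\min\{q,J\})^{q/2}$. If $\alpha<1/2$ and $|q-r|\ge1$, then $r<2q$ and $|\alpha|\ge1/(2q)$, so the sum is at most $Cq\,2^{J\alpha_+}\min\{r,J\}^{q/2}$. This completes the first line of (\ref{eq:lp}).

Now let $q=r<\infty$. The same sum gives $\kappa\le3J^{1/r}\sqrt{\min\{r,J\}}$. By H\"older's inequality, (\ref{eq:A1}) is equivalent to $\sum_j2^j\Delta_j^r\le1$, where $\Delta_j=u_j-u_{j+1}$. Since $2^{j/r}u_j=\sum_{n\ge0}2^{-n/r}\,2^{(j+n)/r}\Delta_{j+n}$, Minkowski's inequality gives
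\[
\|\hat u\|_r\le(1-2^{-1/r})^{-1}\le2r .
\]
This proves the upper bound in the second line of (\ref{eq:lp}). It also proves (\ref{eq:free}), because $\tau=1$.

If $J<2r$, the matching lower bound follows from (\ref{eq:gauss}). If $J\ge2r$, take
\[
u_j=\beta\,(2^{-j/r}-2^{-J/r})\quad(0\le j\le J),\qquad\beta=\min\{rJ^{-1/r},\ \sqrt r/3\}.
\]
Then $\Delta_j\le\beta2^{-j/r}/r$, so (\ref{eq:A1}) holds. To check (\ref{eq:A2}), put $s_i=\min\{1,n_i/r\}$ and $s=\sum_is_i$. We have $u_{j(i)}-u_{j(i)+n_i}\le\sqrt2\,\beta\,i^{-1/r}s_i$. Since $0\le s_i\le1$ and $1-p/r=p/2$,
\[
\sum_ii^{-p/r}s_i^p\le\sum_ii^{-p/r}s_i\le\int_0^sx^{-p/r}\,dx=\frac2p\,s^{p/2}.
\]
The norm in (\ref{eq:A2}) is therefore at most $2\sqrt2\,\beta\sqrt s\le(\sum_in_i)^{1/2}$, and $u$ is admissible. Finally, $u_j\ge\beta2^{-j/r}/2$ for $j\le J-r$. Hence
\[
\kappa\ge\tfrac12\beta\,(J/2)^{1/r}\ge c\min\{r,J^{1/r}\sqrt r\}.
\]
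Letting $k\to\infty$ shows that the order of $Cr$ in (\ref{eq:free}) is optimal. This completes the proof of Corollary \ref{cor:lp}.

\medskip
\noindent\textbf{Comparison of the Bounds.}
Let $1<p<2$ and $q=r=2p/(2-p)$, and let $k$ be large. The worst-case dimension term obtained from \cite{kxbs21} is of order $\sqrt k$. Any estimate based on (\ref{eq:lin}) alone has a term of at least $\sqrt{(2/p')\log k}$. Gaussian vectors suggest the value $\sqrt r$. The true order is $r$: it does not grow with $k$, and it exceeds the Gaussian value by an unbounded factor as $p$ increases to $2$.

\end{document}
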